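# POLYLOGARITHMIC STATE FOR NONLINEAR FILTERING: SUFFICIENT IN ONE DIMENSION, INSUFFICIENT IN TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exponential weights over all comparator paths is a Bayesian filter. Such filters rarely have an exact finite description: even fixed share for scalar least squares needs $t$ Gaussian components at round $t$. We show that in one dimension this kind of obstruction disappears at any inverse-polynomial tolerance, without conjugacy or convexity. Let a parameter on the circle follow a random walk whose steps are arbitrary Gaussian scale mixtures with density at least $\alpha$, and let it be observed through uniformly analytic log-likelihoods. We give a deterministic algorithm that, on every stream of length $T$, maintains the filter to pointwise relative error $\varepsilon$ and its cumulative loss to additive error $\varepsilon$. Its state and per-round time are $\mathrm{polylog}(T/(\alpha\varepsilon))$, uniformly over the step laws. The proof rests on a structure theorem: at each scale, the filter is rough near only logarithmically many points. The result fails in two dimensions. For two independent fixed-share coordinates observed jointly, estimating the cumulative loss to within one requires $\Omega(T^{1/10})$ bits.

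## 1 INTRODUCTION

A learner facing a moving target can place a prior on paths and predict with the posterior of the current position. Statisticians call this posterior the *filter*. In online learning it is exponential weights over comparator sequences, and the prior determines the dynamic regret. Fixed share is the prior that either stays put or restarts (Herbster & Warmuth, 1998). Laplace steps charge a path for its length. Cauchy and horseshoe steps allow moves of every size (Kitagawa, 1987; Faulkner & Minin, 2018).

The difficulty is state. Zhang et al. (2025) obtained fast dynamic regret from continuous fixed share, at a per-round cost linear in time. Anonymous (2026) proved that this posterior cannot be written exactly with fewer than $t$ positive Gaussian components. They therefore built a different learner, which keeps the regret rate with logarithmically many components. Filtering theory has older obstructions of the same type, such as the cubic sensor (Hazewinkel et al., 1983). All of these concern exact representation. They leave open how much information a filter contains at finite precision.

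Two features make this question hard. First, when the parameter rarely moves, the filter has peaks of width $T^{-1/2}$ on top of broad tails. Later data can make any part of those tails dominant. Second, when a jump depends on the current position, the process does not renew, and the natural mixture has exponentially many terms. With a non-conjugate likelihood, even a single term has no closed form.

We answer the question for a broad class of scalar models. Interval regret serves here as a structural constraint. Since the filter never falls far behind a restarted copy of itself, a slowly moving path cannot stay on a steep slope of a recent cumulative loss. Fine detail therefore survives only at a few points, which we call *traps*. The contributions are:

- We prove that the filter is within relative error $\varepsilon$ of a piecewise polynomial with polylogarithmically many pieces and polylogarithmic degree (Theorem 1).
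- We give a deterministic streaming algorithm with this accuracy and with polylogarithmic worst-case state and time (Theorem 2). It extends to drift and to near-linear-time smoothing. On data drawn from the model, it needs no lower bound on the step density (Corollary 2).
- We prove a polynomial memory lower bound in two dimensions, for randomized algorithms and constant accuracy (Theorem 3).

## 2 Related Work

### 2.1 Fixed share and dynamic regret

Fixed share has small regret on every interval (Adamskiy et al., 2012). For curved losses, the dynamic rate $T^{1/3}P_T^{2/3}$ in the path length $P_T$ is attained by Zhang et al. (2025) and, with logarithmic state, by Anonymous (2026). Li et al. (2026) obtain the optimal dimension dependence. These results concern regret rates. Our target is the posterior itself, so the loss of the exact method is reproduced up to $\varepsilon$. Ohn (2026) studies when an approximate posterior preserves fast regret for a fixed stochastic target.

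### 2.2 Approximate filters

Changepoint filters are usually pruned, resampled or merged to a chosen budget (Adams & MacKay, 2007; Fearnhead & Liu, 2007; Yang et al., 2026). General filters are approximated by Gaussian sums (Sorenson & Alspach, 1971), Fourier series (Willsky, 1974), grids (Kitagawa, 1987) or particles (Le Gland & Oudjane, 2004). Picard (1986) gives asymptotically accurate finite-dimensional filters for scalar diffusions at high signal-to-noise ratio. We know of no published polylogarithmic bound that is uniform over step laws and streams and allows non-convex losses.

**Table 1:** Methods for a scalar parameter. The rows have different accuracy criteria.

| Method | Likelihood | Dynamics | What is preserved | State |
|---|---|---|---|---|
| Zhang et al. (2025) | square loss | restarts | exact filter | $t$ components |
| Anonymous (2026) | square loss | dyadic restarts | regret rate | $O(\log t)$ components |
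| Uniform grid or Fourier series | smooth | general | density | $\Omega(\sqrt T)$ for a nearly static parameter |
| Particle filters | general | mixing | expectations | order $\varepsilon^{-2}$, with mixing constants |
| This paper | analytic | Gaussian scale mixtures | density and cumulative loss | $\mathrm{polylog}(T/(\alpha\varepsilon))$ |

### 2.3 Sources of the techniques

The summation by parts in Lemma A.3 is a discrete version of the transformation used in robust filtering (Clark, 1978). Our representation is a Morlet wavelet frame (Daubechies, 1992). Candès & Demanet (2005) proved that wave propagators are sparse in a frame, and Cohen et al. (2001) control adaptive expansions by coarsening. Our schedule of tolerances is modelled on the binary counter of Bentley & Saxe (1980). The new ingredients are the bound on the number of traps and the smoothness of the filter away from them.

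## 3 Problem Setup: Scalar Filtering

### 3.1 Notation

Functions on $\mathbb T=\mathbb R/2\pi\mathbb Z$ are identified with periodic functions. We write $\int f$ for the mean over a period and $\hat f(n)=\int fe^{-in\theta}$. Densities are relative to the uniform law. The supremum of $|f|$ is denoted $\|f\|$ on the real line and $\|f\|_w$ on the strip $|\mathrm{Im}\,z|\le w$. The letter $C$ denotes absolute constants, which may change between occurrences. For a trigonometric polynomial $g$ of degree at most $D$, we use Bernstein's inequalities
$$\|g'\|\le D\|g\|,\qquad \|g\|_w\le e^{Dw}\|g\|.\tag{1}$$

### 3.2 Protocol, objective, and modelling choices

Fix $T\ge2$ and $\varepsilon\in(0,1)$. In round $t=0,\dots,T-1$, the learner receives a loss $\ell_t$. The parameter then takes an independent step with law $\nu_t$. The filter is
$$p_0=1,\qquad Z_t=\int e^{-\ell_t}p_t,\qquad p_{t+1}=\nu_t*(e^{-\ell_t}p_t)/Z_t.\tag{2}$$
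Its cumulative mix loss, or negative log evidence, is $-\sum_t\log Z_t$.

An algorithm *tracks the filter to accuracy $\varepsilon$* if, for every $t\le T$, its state after $t$ rounds describes a function $f_t$, and it has output numbers $\tilde Z_0,\dots,\tilde Z_{t-1}$, such that
$$(1-\varepsilon)p_t\le f_t\le(1+\varepsilon)p_t\ \text{ everywhere},\qquad\Big|\sum_{j<t}\log(\tilde Z_j/Z_j)\Big|\le\varepsilon.$$

We work on the circle to avoid boundaries. A parameter $u\in[-1,1]$ is covered by writing $u=\cos\theta$ and letting the walk act on the angle. Polynomial losses in $u$, such as $(a_tu-y_t)^2$ and $(u^3-y_t)^2$, are then trigonometric polynomials.

### 3.3 Standing assumptions

**Assumption 1 (Adversarial losses).** *Each $\ell_t$ is a real trigonometric polynomial of degree at most $D$ with $\|\ell_t\|\le D$, where $D\ge1$ is an integer.*

**Assumption 2 (Scale-mixture steps).** *The law $\nu_t$ is that of $\sqrt{V_t}\,\zeta_t$ modulo $2\pi$. Here $\zeta_t$ is standard normal and $V_t$ is independent of it, with an arbitrary law $\mu_t$ on $[0,\infty]$. The value $V_t=\infty$ means a uniform step. Moreover, $\nu_t$ dominates $\alpha$ times the uniform law, for some $\alpha\in(0,1]$.*

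**Assumption 3 (Cost model).** *State is the number of bits kept between rounds. Time counts real arithmetic, rounding and elementary functions at unit cost. It excludes the data-independent replacement of each $\mu_t$ by a short quadrature rule (Lemma A.7). For a time-homogeneous model, this replacement is done once.*

Cauchy, Student, non-Gaussian symmetric stable and horseshoe laws are heavy-tailed Gaussian scale mixtures. At any scale of at least $T^{-O(1)}$, they satisfy Assumption 2 with $\alpha\ge T^{-O(1)}$. Gaussian, Laplace and spike-and-slab steps satisfy it after a fixed-share step is added. Throughout,
$$\Lambda=\log\frac{2TD}{\alpha\varepsilon},\qquad L_{s,t}=\sum_{j=s}^{t-1}\ell_j.$$

## 4 Algorithm: Wave Packets with Dyadic Tolerances

The learner stores a sparse expansion in modulated Gaussians. Each round it applies (2), expands again, and discards small coefficients. The tolerance depends on the binary expansion of the time.

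For a sufficiently large absolute constant $C_1$, set
$$R=e^{C_1\Lambda},\quad m=\lfloor\log_2T\rfloor+2,\quad\delta_k=R^{-5(m+1-k)},\quad\eta=\delta_{-1},$$
$$\gamma=8\log(e^{4D}R^5/\eta),\quad P=1200D\gamma,\quad M=m\gamma,\quad w_*=1/(800TD^2P).\tag{3}$$
The widths are $w_j=2Me^{-j/(2M^2)}$ for $0\le j\le J$, where $J$ is the first index with $w_J\le w_*/4$. Width $w_j$ has $Q_j=\lceil2M/w_j\rceil$ centres, placed at the multiples of $2\pi/Q_j$.

A *packet* is a pair $\lambda=(w,x)$ of a width and one of its centres, and $\mathcal P$ is the set of packets. With $\Psi(u)=e^{-u^2/2+iMu}$, define
$$\psi_\lambda(\theta)=\sum_{k\in\mathbb Z}\Psi\Big(\frac{\theta-x+2\pi k}{w}\Big),\qquad c_\lambda(g)=\int_{\mathbb R}g(x+wu)\overline{\Psi(u)}\,du,$$
$$\mathcal S[c]=\frac2\kappa\,\mathrm{Re}\sum_{\lambda=(w_j,x)}\frac{c_\lambda\psi_\lambda}{Q_jw_j},\qquad\kappa=\sum_{j=0}^Je^{-(w_j-M)^2}.$$
A packet $(w,x)$ is *coarse* if $Pw>1/(10D)$. It is a *child* of $(w',x')$ if $w\ge(1-1/m)w'$ and $\mathrm{dist}(x,x')\le2Pw$. Let $k(t)$ be the exponent of the largest power of two dividing $t$.

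**Algorithm 1** (Sparse packet filter). Start with $c^0=0$. For $t=0,\dots,T-1$:

1. The current density is $f_t=1+\mathcal S[c^t]$. Receive $\ell_t$.
2. Put $\tilde Z_t=\int e^{-\ell_t}f_t$ and $g_{t+1}=\nu_t*(e^{-\ell_t}f_t)/\tilde Z_t$. Output $\tilde Z_t$ to relative error $\eta$.
3. For each packet $\lambda$ that is coarse or is a child of a stored packet, compute a rounded value within $\eta$ of $c_\lambda(g_{t+1})$.
4. Store as $c^{t+1}$ the computed values whose modulus exceeds $\delta_{k(t+1)}$.

With a single tolerance, accumulated errors could exceed it and have to be stored. With this schedule, the tolerance at time $t$ exceeds all errors committed after time $t-2^{k(t)}$.

## 5 Main results

The proof has four steps. We count the traps and show that the filter is smooth away from them (§A.1). We then deduce that the exact evolution over any time block is sparse on packets (§A.2). Finally, we apply this sparsity to the blocks in the binary expansion of $t$.

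### 5.1 The shape of a scalar filter

**Theorem 1 (Few pieces).** *Under Assumptions 1 and 2, for every $t\le T$ there is a piecewise polynomial $F$ with $|F-p_t|\le\varepsilon p_t$ everywhere. It has $O(D^4(D+\Lambda)\Lambda^2)$ pieces, each of degree $O(D+\Lambda)$.*

The constants are absolute. The step laws enter only through $\log(1/\alpha)$, so they may have an atom at zero and mass at arbitrarily small scales.

**Corollary 1 (State alone).** *For fixed $D$, if computation is unrestricted, $O(\Lambda^5)$ bits suffice to track the filter to accuracy $\varepsilon$.*

### 5.2 Tracking with polylogarithmic state and time

**Theorem 2 (Efficient tracking).** *Under Assumptions 1–3, Algorithm 1 tracks the filter to accuracy $\varepsilon$ on every stream. Its state and worst-case time per round are at most $(D+\Lambda)^C$.*

For fixed $D$, the proof bounds the number of stored packets by $O(\Lambda^{22})$. This is an asymptotic result, and we make no claim of practical speed.

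### 5.3 Analytic losses, light tails, and smoothing

**Corollary 2.**

*(a) Suppose the losses are real on $\mathbb T$, analytic and bounded by $B\ge1$ on a strip $|\mathrm{Im}\,z|\le\varrho\le1$, and can be evaluated at unit cost. Then tracking costs $\mathrm{poly}(B,1/\varrho,\log(T/(\alpha\varepsilon)))$. The same holds for a walk with drift, whose initial density is proportional to $e^{-U}$ and whose step from $\theta$ to $\theta'$ has law proportional to $e^{-U(\theta')}\nu_t(d\theta'-\theta)$. Here $U$ is a fixed real trigonometric polynomial.*

*(b) Drop the domination condition in Assumption 2, and suppose $e^{-\ell_t}$ is proportional to the likelihood of an observation drawn from the model. Run Algorithm 1 with uniform restarts added at rate $\alpha=\varepsilon^2/(2T)$. With probability at least $1-\varepsilon$, we have $\int|f_t-p_t|\le3\varepsilon$ for all $t\le T$, where $p_t$ is the filter of the original model.*

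*(c) Under Assumptions 1–3, all $T$ marginal densities given the entire stream can be computed to relative error $\varepsilon$ in total time $T(D+\Lambda)^C$.*

For bounded data, part (a) includes logistic, Poisson and Student likelihoods, with $\cos\theta$ as the natural or location parameter.

### 5.4 What cannot be compressed

Now let $\theta=(\theta^1,\theta^2)\in\mathbb T^2$ start uniformly. After each round, coordinate $i$ is independently redrawn from the uniform law with probability $\alpha_i$ and otherwise stays put. The losses are
$$\ell_t(\theta)=\tfrac12\big|e^{ia_t^\top\theta}-e^{iy_t}\big|^2=1-\cos(a_t^\top\theta-y_t),\qquad a_t\in\{0,1\}^2.$$

**Theorem 3 (Two dimensions need polynomial state).** *Let $T=2N^{10}$, $\alpha_1=N^{-8}$ and $\alpha_2=T^{-2}$. Suppose a randomized one-pass algorithm estimates $\sum_{t<T}\log Z_t$ to within $1$, with probability at least $2/3$ on every stream. Then it uses $\Omega(T^{1/10})$ bits.*

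Each coordinate satisfies Assumption 2, and the joint step dominates $T^{-3}$ times the uniform law. A tracker gives such an estimate with $O(\log T)$ further bits. Hence Theorem 2 does not extend to products of two scalar walks.

## 6 Conclusion

For scale-mixture walks on the circle, the optimal filter can be maintained to inverse-polynomial precision at polylogarithmic cost. A second coordinate can make the required state polynomial. Practical exponents, unbounded parameter spaces, and conditions that restore compressibility in higher dimensions remain open.

## A Deferred Results

### A.1 Traps and local smoothness

Put $\bar\ell_t=\ell_t+\log Z_t$, and define the positive linear operators
$$\mathcal K_tf=\nu_t*(e^{-\bar\ell_t}f),\qquad\mathcal K_{s,t}=\mathcal K_{t-1}\cdots\mathcal K_s.$$
Thus $\mathcal K_{s,t}p_s=p_t$. Let $H=9TD^2/\alpha$ and $A=e^{2D}TH^2$.

**Lemma A.1 (Stability).** *We have $\|\bar\ell_t\|\le2D$, $\alpha\le p_t\le9TD^2$ and $\|\mathcal K_{s,t}f\|\le H\|f\|$.*

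In this subsection $\gamma\ge1$ is arbitrary, $\Gamma=12D\gamma$ and $P=100\Gamma$. Fix a block $[s,t)$ and a scale $0<W\le1/(10D)$, and put $w=W/P$. For real $x$, define the seminorm
$$[g]_x=W\max\{|g'(z)|:z\in\mathbb C,\ |z-x|\le W\}.$$
Call $g$ *steep at $x$* if $|g'|\ge\gamma/W$ throughout $[x-W,x+W]$.

**Definition 1 (Trap).** The point $x$ is a *trap* for $[s,t)$ at scale $W$ if there is $\tau\in[s,t)$ such that $[L_{\tau,t}]_x\ge\Gamma$ and no $L_{a,t}$ with $\tau\le a<t$ is steep at $x$.

By (1), $[\ell_j]_x\le2WD^2\le D$. Consequently,
$$\text{there are no traps if }t=s+1\text{ or if }w<1/(200TD^2).\tag{4}$$

**Lemma A.2 (Few traps).** *The traps are covered by at most $27D^2\log(DT)$ arcs of radius $18DW$.*

**Lemma A.3 (Freezing a slow path).** *Suppose $[L_{j,t}]_x\le2\Gamma$ for $k\le j\le t$. Let $\xi_k,\dots,\xi_{t-1}$ be independent centred Gaussians of total variance at most $w^2$. Let $z_t$ and $d_k,\dots,d_{t-1}$ be fixed complex numbers with $\sum_j|d_j|\le w$. Put*
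$$z_j=z_{j+1}+\xi_j+d_j,\qquad\Delta=\sum_{j=k}^{t-1}\ell_j(z_j)-L_{k,t}(z_t).$$
*If $\mathcal E$ is the event that $|z_j-x|\le W/2$ for all $j\in[k,t]$, then $\mathbb E[\mathbf 1_{\mathcal E}e^{\pm2\mathrm{Re}\,\Delta}]\le2$.*

**Lemma A.4 (Smoothness away from traps).** *Suppose $x$ is not a trap, and let $f$ be entire and periodic. Let $(\mathsf a,\mathsf b)$ be either $(\|f\|_w,0)$ or $(\|f\|,\max_{[x-W,x+W]}|f|)$. Then there is an entire function $F$ such that, for real $\theta,y$ with $|\theta-x|\le W/8$ and $|y|\le w$,*
$$|F(\theta+iy)|\le CA\mathsf a,\qquad|\mathcal K_{s,t}f(\theta)-F(\theta)|\le CA\big(e^{-\gamma/8}\|f\|+\mathsf b\big).$$

### A.2 Packet results

We now use the parameters (3) and put $n_*=2M/w_*$. Each of $T,H,J,M,n_*,|\mathcal P|,1/\varepsilon$ is at most $(C_1e^\Lambda)^C$. For large $C_1$, we may therefore assume that $R$ exceeds any fixed constant times any fixed product of these quantities.

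**Lemma A.5 (Frame).** *We have $\|\mathcal S[c]\|\le4(J+1)\max|c_\lambda|$. If $c$ is supported on widths at least $w_*$, then $\|\mathcal S[c]\|_{w_*}\le4(J+1)e^{M+1}\max|c_\lambda|$. For entire periodic $g$ that is real on $\mathbb T$,*
$$\Big\|g-\int g-\mathcal S[c(g)]\Big\|\le Re^{-2M}\|g\|_{w_*}.$$

Call $(w,x)\in\mathcal P$ a *source* for $[s,t)$ if it is coarse, or if $x$ is a trap for $[s,t)$ at scale $Pw$.

**Lemma A.6 (Sparse evolution).** *If $\lambda$ is not a source for $[s,t)$, then $|c_\lambda(\mathcal K_{s,t}f)|\le\eta$ for $f=1$. The same holds for $f=\psi_{\lambda'}$ and $f=\overline{\psi_{\lambda'}}$, provided $\lambda$ is not a child of $\lambda'$.*

**Lemma A.7 (Quadrature).** *For every law $\mu$ on $[0,\infty]$, there is a law $\mu'$ with $O(M\Lambda)$ atoms such that $|\int e^{-vn^2/2}\,d(\mu-\mu')(v)|\le Ce^{-M}$ for all integers $|n|\le n_*$.*

## B Proofs for Section A.1

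**Proof of Lemma A.1.** The first bound follows from $e^{-D}\le Z_t\le e^D$. Assumption 2 gives $p_t\ge\alpha$.

Multiplying by $e^{-\ell_t}$ increases the Lipschitz constant of a log-density by at most $D^2$, and convolution with a positive measure does not increase it. So $p_t\ge\|p_t\|/e$ within distance $1/(TD^2)$ of a maximizer. Since $\int p_t=1$, this gives $\|p_t\|\le\pi eTD^2\le9TD^2$.

Finally, $|f|\le\|f\|p_s/\alpha$ implies $|\mathcal K_{s,t}f|\le\|f\|p_t/\alpha$. □

**Proof of Lemma A.2.** *Locating a critical point.* Let $g$ be a real trigonometric polynomial of degree at most $D$. Suppose $[g]_x\ge3\gamma$ and $g$ is not steep at $x$. We claim that $g'$ has a complex zero within $9DW$ of $x$.

Write $g'(z)$ as a constant times $\prod_k\sin((z-z_k)/2)$, with at most $2D$ factors. For complex $\zeta$,
$$|\cot(\zeta/2)|\le1+\frac1{|\sin(\zeta/2)|}\le1+\frac{\pi}{\mathrm{dist}(\zeta,2\pi\mathbb Z)}.$$
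If the claim fails, every zero is at distance at least $8DW$ from the disc $|z-x|\le W$. On that disc, $|g''/g'|\le D+\pi/(8W)\le1/(2W)$, so $|g'|$ varies by a factor at most $e$. Then $|g'|\ge3\gamma/(eW)$ on the disc and $g$ is steep, a contradiction.

*Extracting a triangular family.* Take traps $x_1,\dots,x_n$ at pairwise distances greater than $18DW$. Order them so that their witnesses satisfy $\tau_1\ge\dots\ge\tau_n$, and put $g_i=L_{\tau_i,t}$.

For $j>i$, Definition 1 says that $g_i$ is not steep at $x_j$. A zero of $g_i'$ is within $9DW$ of at most one $x_j$. By the claim, at most $2D$ indices $j>i$ have $[g_i]_{x_j}\ge3\gamma$. Repeatedly keep the first remaining index and delete these exceptions. After relabelling, we have $n'\ge n/(2D+1)$ indices with
$$[g_i]_{x_i}\ge\Gamma,\qquad[g_i]_{x_j}<3\gamma\quad(j>i).$$

*Comparing volumes.* Real trigonometric polynomials of degree at most $D$, modulo constants, form a space of dimension $k=2D$. It has the norm $[g]_*=\max_x[g]_x$, and $\Gamma\le[g_i]_*\le DT$. Define increasing convex bodies
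$$\mathcal B_i=\{g:[g]_*\le DT,\ [g]_{x_j}\le3\gamma\text{ for all }j>i\},\qquad0\le i\le n'.$$
Since $g_i\in\mathcal B_i$, the set $g_i/k+(1-1/k)\mathcal B_{i-1}$ lies in $\mathcal B_i$. On this set,
$$[g]_{x_i}\ge\Gamma/k-3\gamma(1-1/k)>3\gamma,$$
so it is disjoint from $\mathcal B_{i-1}$. As $(1-1/k)^k\ge1/4$, we get $\mathrm{vol}\,\mathcal B_i\ge\frac54\mathrm{vol}\,\mathcal B_{i-1}$.

The body $\mathcal B_0$ contains the unit ball of $[\cdot]_*$, and $\mathcal B_{n'}$ is the ball of radius $DT$. Hence $n'\le2D\log(DT)/\log(5/4)\le9D\log(DT)$, and $n\le27D^2\log(DT)$. A maximal separated family of traps gives the cover. □

**Proof of Lemma A.3.** Put $h_j=L_{k,j+1}=L_{k,t}-L_{j+1,t}$. Summation by parts gives
$$\Delta=\sum_{j=k}^{t-1}\big(h_j(z_j)-h_j(z_{j+1})\big).$$
On the disc of radius $W$ about $x$, we have $|h_j'|\le4\Gamma/W$. Cauchy's estimate gives $|h_j''|\le8\Gamma/W^2$ on the disc of radius $W/2$. Let
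$$Y=\sum_j\mathbf 1\{|z_{j+1}-x|\le W/2\}\,\mathrm{Re}\,h_j'(z_{j+1})\,\xi_j.$$
On $\mathcal E$, Taylor's formula yields
$$|\mathrm{Re}\,\Delta-Y|\le\frac{4\Gamma}P+\frac{8\Gamma}{P^2}+\frac{8\Gamma}{W^2}\sum_j\xi_j^2\le0.05+\frac{8\Gamma}{W^2}\sum_j\xi_j^2.$$
Reveal the $\xi_j$ in decreasing order of $j$. The coefficients in $Y$ are then predictable, so $\mathbb Ee^{\pm4Y}\le\exp(128\Gamma^2/P^2)\le e^{0.02}$.

For a centred Gaussian $\xi$ of variance $v$, we have $\mathbb Ee^{u\xi^2}\le e^{2uv}$ when $0\le uv\le1/4$. Therefore $\mathbb E\exp(32\Gamma W^{-2}\sum_j\xi_j^2)\le e^{0.02}$. Cauchy–Schwarz bounds the required expectation by $e^{0.12}<2$. □

**Proof of Lemma A.4.** *Choosing a starting time.* If $[L_{j,t}]_x<\Gamma$ for all $j\in[s,t)$, put $a=s$ and call this the *quiet case*. Otherwise, let $\tau$ be the largest index with $[L_{\tau,t}]_x\ge\Gamma$. Since $x$ is not a trap, we can choose $a\in[\tau,t)$ with $L_{a,t}$ steep at $x$. Call this the *steep case*.

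In both cases, $[L_{j,t}]_x\le\Gamma+D\le2\Gamma$ for $j\in[a,t]$. So Lemma A.3 applies to every $k\in[a,t]$.

Let $S_j=V_j+\dots+V_{t-1}$, with $S_t=0$, and let $B$ be an independent standard Brownian motion. When $S_j$ is finite, $B(S_j)$ represents the displacement of the walk run backward from $t$ to $j$. Define
$$\Pi_k(z)=\exp\Big(-\sum_{j=k}^{t-1}\bar\ell_j(z+B(S_j))\Big),\qquad q_k(\theta)=\mathbb P(S_k\le w^2)\exp\Big(-\sum_{j=k}^{t-1}\bar\ell_j(\theta)\Big).$$
Let $\mathcal G=\{\max_{[0,w^2]}|B|\le W/16\}$. The reflection principle gives $\mathbb P(\mathcal G^c)\le2e^{-P^2/512}$.

*Step 1: an interval bound.* We show that
$$q_k(\theta)\le CH\qquad(a\le k\le t,\ |\theta-x|\le W/4).\tag{5}$$
Since $p_t=\mathcal K_{k,t}p_k$ and $p_k\ge\alpha$,
$$9TD^2\ge p_t(\theta)\ge\alpha\,\mathbb E[\mathbf 1\{S_k\le w^2\}\mathbf 1_{\mathcal G}\Pi_k(\theta)].$$
Condition on variances with $S_k\le w^2$, and take $\Delta$ from Lemma A.3 with $z_t=\theta$ and $d_j=0$. That lemma and Cauchy–Schwarz give
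$$\mathbb E[\mathbf 1_{\mathcal G}e^{-\Delta}]\ge\mathbb P(\mathcal G)^2/\mathbb E[\mathbf 1_{\mathcal G}e^{\Delta}]\ge1/2.$$
This proves (5).

*Step 2: splitting the paths.* Let $b$ be the smallest $j\in[a,t]$ with $S_j\le w^2$. Unroll the operators backward until time $a$, or until the accumulated variance exceeds $w^2$. This gives
$$\mathcal K_{s,t}f(\theta)=\mathbb E\big[\mathbf 1_{b=a}\Pi_a(\theta)\,\mathcal K_{s,a}f(\theta+B(S_a))\big]+\mathbb E\big[\mathbf 1_{b>a}\Pi_b(\theta)\,h(\theta+B(w^2))\big].\tag{6}$$
Here $h$ is the convolution of $e^{-\bar\ell_{b-1}}\mathcal K_{s,b-1}f$ with the wrapped Gaussian of variance $S_{b-1}-w^2$. It is independent of $B$, and $\|h\|\le e^{2D}H\|f\|$. From now on, $|\theta-x|\le W/8$.

*Step 3: long excursions are negligible.* We bound the expected absolute value of the integrands in (6) on $\mathcal G^c$. Replacing $f$ by $|f|$ can only increase it. Put
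$$I_k=\mathbb E\big[\mathbf 1_{\mathcal G^c}\mathbf 1\{S_k\le w^2\}\mathbf 1\{|B(S_j)|\le W/4\text{ for all }j\ge k\}\,\Pi_k(\theta)\big].$$
Condition on the variances and use Cauchy–Schwarz. By Lemma A.3 and (5),
$$I_k\le q_k(\theta)\sqrt{2\mathbb P(\mathcal G^c)}\le CHe^{-P^2/1024}.$$

Fix $j\in[a,t)$, and consider the event that $j$ is the largest index with $S_j\le w^2$ and $|B(S_j)|>W/4$. It lies in $\mathcal G^c$, and it is determined by $V_j,\dots,V_{t-1}$ and by $B$ on $[0,S_j]$. Given these, the integrands have total expectation
$$\Pi_j(\theta)\,(\mathcal K_{s,j}|f|)(\theta+B(S_j))\le e^{2D}H\|f\|\,\Pi_{j+1}(\theta).$$
So this event contributes at most $e^{2D}H\|f\|I_{j+1}$. The part of $\mathcal G^c$ with no such index and with $b=k$ contributes at most $e^{2D}H\|f\|I_k$. Summing over $j$ and $k$, the total is at most $CAe^{-\gamma/8}\|f\|$.

*Step 4: moving paths are analytic.* Let $\beta(v)=B(v)-vB(w^2)/w^2$ be the Brownian bridge on $[0,w^2]$. It is independent of $B(w^2)$. Put $r_j=S_j/w^2$, and let $\varphi$ be the $\mathcal N(0,w^2)$ density on $\mathbb R$. Define the entire function
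$$F_1(z)=\mathbb E\Big[\mathbf 1_{b>a}\mathbf 1\{\max|\beta|\le W/8\}\int_{x-W/4}^{x+W/4}h(u)\varphi(u-z)\,e^{-\sum_{j=b}^{t-1}\bar\ell_j(z_j)}\,du\Big],$$
where $z_j=(1-r_j)z+r_ju+\beta(S_j)$.

At $z=\theta$, substitute $u=\theta+B(w^2)$. Then $F_1(\theta)$ is the second term of (6), restricted to an event that contains $\mathcal G$. Step 3 bounds the difference.

At $z=\theta+iy$ with $|y|\le w$, we have $|\varphi(u-z)|\le e^{1/2}\varphi(u-\theta)$. The same substitution gives
$$z_j=\theta+B(S_j)+iy(1-r_j).$$
On the domain of integration, all these points lie within $3W/8$ of $x$. Their imaginary parts have total variation at most $w$, so Lemma A.3 applies. Also $|L_{k,t}(z)-L_{k,t}(\theta)|\le2\Gamma/P\le1$. Summing over the values of $b$ and using (5),
$$|F_1(z)|\le Ce^{2D}H\|f\|\sum_kq_k(\theta)\le CA\|f\|.$$

*Step 5: slow paths.* Let $F_2(\theta)$ be the first term of (6), restricted to $\mathcal G$. Step 3 again bounds the difference. By Lemma A.3,
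$$|F_2(\theta)|\le\sqrt2\,q_a(\theta)\max_{[x-W,x+W]}|\mathcal K_{s,a}f|.\tag{7}$$

In the steep case, one of the points $\theta'=\theta\pm W/8$ satisfies $L_{a,t}(\theta')\le L_{a,t}(\theta)-\gamma/8$. Applying (5) at $\theta'$ gives $q_a(\theta)\le CHe^{-\gamma/8}$. Thus $|F_2(\theta)|\le CAe^{-\gamma/8}\|f\|$, and $F=F_1$ works for both choices of $(\mathsf a,\mathsf b)$.

In the quiet case, $\mathcal K_{s,a}f=f$. For the second choice, take $F=F_1$ and use (5) and (7). For the first choice, note that $F_2$ is entire. Lemma A.3 with $z_t=\theta+iy$ gives $|F_2(\theta+iy)|\le CH\|f\|_w$, so $F=F_1+F_2$ works. □

## C Proofs for Section A.2

**Proof of Lemma A.5.** Some $w_j$ is within $1/2$ of $M$, so $\kappa\ge1/2$. Comparing a Gaussian sum with its integral gives
$$\sum_{k\in\mathbb Z}\Big|\Psi\Big(\frac{\theta-2\pi k/Q_j}{w_j}\Big)\Big|\le1+\frac{Q_jw_j}{\sqrt{2\pi}}\le Q_jw_j.$$
This proves the first bound. The second follows from
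$$|\Psi(u+iv)|\le e^{M|v|+v^2/2}|\Psi(u)|,\tag{8}$$
which also holds for the entire extension of $\overline\Psi$.

For reconstruction, write $\mathcal S[c(g)]=2\,\mathrm{Re}\,\mathcal Ag$, where $\mathcal Ag=\kappa^{-1}\sum_\lambda c_\lambda(g)\psi_\lambda/(Q_jw_j)$. Then $\|\mathcal Ag\|\le CJ\|g\|$. Put $e_n=e^{in\theta}$ and $G(u)=e^{-(u-M)^2/2}$. Gaussian integration gives
$$c_{(w,x)}(e_n)=\sqrt{2\pi}\,e^{inx}G(nw),\qquad\hat\psi_{(w,x)}(n)=\frac w{\sqrt{2\pi}}e^{-inx}G(nw).\tag{9}$$
Summing over the centres,
$$\mathcal Ae_n=\frac1\kappa\sum_{j=0}^J\sum_{k\in\mathbb Z}G(nw_j)\,G((n+kQ_j)w_j)\,e_{n+kQ_j}.$$
Since $G(u)G(u')\le e^{-(u-u')^2/4}$, a term with $k\ne0$ is at most $e^{-k^2M^2}$. For $n\le0$, the terms with $k=0$ are at most $e^{-M^2}$.

For $1\le n\le n_*$, we claim that
$$\Big|\sum_{j=0}^JG(nw_j)^2-\kappa\Big|\le CJM^4e^{-M^2/4}.\tag{10}$$
Let $h=1/(2M^2)$ and
$$\phi(\sigma)=e^{-M^2(e^\sigma-1)^2}-e^{-M^2(e^\sigma+1)^2}.$$
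Then $G(nw_j)^2$ is within $e^{-M^2}$ of $\phi(\log(2n)-jh)$.

On the strip $|\mathrm{Im}\,\sigma|\le\pi/6$, put $r=|e^\sigma|$. We have $\mathrm{Re}(e^\sigma\pm1)^2\ge r^2/2-2r+1\ge r^2/4-3$. Hence $|\phi|\le2e^{3M^2-r^2/4}$. For $r\le1$, the mean value inequality also gives $|\phi|\le8M^2re^{3M^2}$. So $|\phi|$ has integral at most $CM^2e^{3M^2}$ along each horizontal line in the strip. Poisson summation and a contour shift now give
$$\Big|\sum_{j\in\mathbb Z}\phi(\log(2n)-jh)-\frac1h\int_{\mathbb R}\phi\Big|\le CM^4e^{3M^2-2\pi^2M^2/3}\le CM^4e^{-M^2}.$$
Indices outside $[0,J]$ have $r\ge2$ or $r\le1/2$. There, respectively, $|\phi|\le e^{-M^2r/2}$ and $|\phi|\le6M^2re^{-M^2/4}$. These indices contribute at most $CM^4e^{-M^2/4}$. The integral does not depend on $n$, and $n=1$ gives $\kappa$. This proves (10).

It follows that $\|\mathcal Ae_n-\mathbf 1_{n\ge1}e_n\|\le CJM^4e^{-M^2/4}$ for $|n|\le n_*$. Finally, $|\hat g(n)|\le e^{-|n|w_*}\|g\|_{w_*}$, so
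$$\sum_{|n|>n_*}|\hat g(n)|\le Cw_*^{-1}e^{-2M}\|g\|_{w_*}.\tag{11}$$
Summing over $n$ and using $M\ge8$ proves the lemma. □

**Proof of Lemma A.6.** Let $\lambda=(w,x)$ and $W=Pw$. In the integral defining $c_\lambda(\mathcal K_{s,t}f)$, the range $|u|>P/8$ contributes at most $CHe^{-P^2/128}\|f\|$.

On the remaining range, replace $\mathcal K_{s,t}f$ by the function $F$ of Lemma A.4, and move the contour to $\mathrm{Im}\,u=-1$. On that line, the weight $e^{-u^2/2-iMu}$ has modulus $e^{1/2-M-(\mathrm{Re}\,u)^2/2}$. On the two vertical sides, its modulus is at most $e^{1/2-P^2/128}$, and $P^2/128\ge\gamma^2\ge M$. Therefore
$$|c_\lambda(\mathcal K_{s,t}f)|\le CA\big(e^{-M}\mathsf a+e^{-\gamma/8}\|f\|+\mathsf b\big).$$

For $f=1$, take $(\mathsf a,\mathsf b)=(1,0)$. For a packet $\lambda'=(w',x')$, we have $\|f\|\le CM$, and there are two cases.

- If $w<(1-1/m)w'$, then (8) gives $\|f\|_w\le CMe^{M-\gamma}$. Use the first choice of $(\mathsf a,\mathsf b)$.
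- Otherwise, $w'\le2w$ and $\mathrm{dist}(x,x')>2W$. Then $|f|\le Ce^{-P^2/8}$ on $[x-W,x+W]$. Use the second choice.

In every case the bound is $CAMe^{-\gamma/8}$, which is at most $\eta$ by (3). □

**Proof of Lemma A.7.** Move the mass on $(2M,\infty)$ to $\infty$. This costs at most $e^{-M}$. Split $[0,2M]$ into $[0,n_*^{-2}]$ and $O(\Lambda)$ intervals, each contained in some $[v_0,2v_0]$.

On each piece, $e^{-vn^2/2}$ is within $Ce^{-M}$ of a polynomial in $v$ of degree $\lceil M\rceil$. On the first piece, this follows from $vn^2/2\le1/2$. On the others, it follows from Cauchy's estimate, since the function is bounded by one on the disc $|v-3v_0/2|\le3v_0/2$. Replace $\mu$ on each piece by a Gauss quadrature rule matching its moments up to that degree. □

## D Proofs for Sections 5.1–5.3

**Proof of Theorem 1.** The case $t=0$ is trivial. Otherwise, take $\gamma$ to be a large constant multiple of $D+\Lambda$. Bisect the circle recursively. Split an arc of length $w$ and midpoint $x$ if $Pw>1/(10D)$, or if $x$ is a trap for $[0,t)$ at scale $Pw$.

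By (4), there are $O(\Lambda)$ levels. By Lemma A.2, each level splits $O(D^2\Lambda\cdot DP)$ arcs. Since $P=O(D(D+\Lambda))$, this gives the stated number of pieces.

On an unsplit arc, apply Lemma A.4 with $s=0$ and $f=1$. The resulting function is within $\alpha\varepsilon/2$ of $p_t$ on the arc. It is bounded by $CA$ on the disc of radius $w$ about $x$, while the arc has radius $w/2$. Its Taylor polynomial of degree $O(\log(A/(\alpha\varepsilon)))=O(D+\Lambda)$ therefore adds error at most $\alpha\varepsilon/2$. Finally, use $p_t\ge\alpha$. □

**Proof of Corollary 1.** Put $\varepsilon'=\varepsilon/(20T)$. Call a density *reachable* at time $t$ if it equals $p_t$ for some admissible stream. In the variable $(\theta-x)/w$, the Taylor coefficients above are bounded by $CA$. After rounding them, every reachable density has a description of $O(\Lambda^5)$ bits with relative error $\varepsilon'$.

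For each time and each description that occurs, fix one reachable density with that description, and use it as $f_t$. Apply (2) to $f_t$, output the normalizer as $\tilde Z_t$, and store the description of the result. The result is again reachable.

Each replacement changes the density by a factor in $[e^{-3\varepsilon'},e^{3\varepsilon'}]$. Put $\rho_t=\prod_{j<t}\tilde Z_j/Z_j$. The unnormalized update is linear and positive, so $\rho_tf_t/p_t\in[e^{-3T\varepsilon'},e^{3T\varepsilon'}]$. Integration gives the same bounds for $\rho_t$, and both guarantees follow. □

**Proof of Theorem 2.** Put $\rho_t=\prod_{j<t}\tilde Z_j/Z_j$ and $s(t)=t-2^{k(t)}$. We prove by induction that for $1\le t\le T$:

1. $|\rho_t-1|\le R^{-12}$ and $\max|c^t_\lambda|\le R$.
2. Each packet stored at time $t$ is a source for $[s(t),t)$ or a child of a packet stored at time $s(t)$. Its width is at least $w_*$.
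3. $\|f_t-g_t\|\le R\delta_{k(t)}$ and $\|f_t-p_t\|\le R^{-10}$.

Assume these statements for earlier times, and recall that $f_0=p_0$. Then $f_{t-1}>0$ and $\tilde Z_{t-1}\ge e^{-D}/2$. Since $\rho_{j+1}g_{j+1}=\rho_j\mathcal K_jf_j$, for each $s<t$ we have
$$\rho_tg_t=\rho_s\mathcal K_{s,t}f_s+\sum_{s<j<t}\rho_j\mathcal K_{j,t}(f_j-g_j).\tag{12}$$

*Normalization.* Every tolerance in use is at most $R^{-15}$. So (12) with $s=0$ and Lemma A.1 give
$$\|\rho_tg_t-p_t\|\le2THR^{-14}\le R^{-12}.\tag{13}$$
Both $g_t$ and $p_t$ have mean one, so $|\rho_t-1|\le R^{-12}$. Also $\|g_t\|\le20TD^2$ and $|c_\lambda(g_t)|\le\sqrt{2\pi}\|g_t\|$. This proves statement 1.

*Support.* For $s<t$, the function $f_s$ is a combination of $1$, the stored $\psi_{\lambda'}$ and their conjugates. The absolute values of the weights sum to at most $R^2$. Suppose $\lambda$ is neither a source for $[s,t)$ nor a child of a packet stored at time $s$. Then Lemma A.6 gives
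$$|c_\lambda(\mathcal K_{s,t}f_s)|\le R^2\eta.\tag{14}$$
Take $s=s(t)$. Every $j\in(s,t)$ has $k(j)<k(t)$. By (12) and (14), any computed value for such a $\lambda$ has modulus at most
$$\eta+2R^2\eta+6THR\,\delta_{k(t)-1}\le R^4\delta_{k(t)-1}<\delta_{k(t)}.$$
It is therefore discarded.

The sequence $t,s(t),s(s(t)),\dots$ reaches zero in fewer than $m$ steps, and nothing is stored at time zero. So each stored packet $(w,x)$ descends, in fewer than $m$ generations, from a source $(w',x')$ for one of the corresponding blocks. Since $(1-1/m)^m\ge1/4$, all its ancestors have width at most $4w$. Hence
$$w'\le4w,\qquad\mathrm{dist}(x,x')\le8mPw.\tag{15}$$
By (4) and the definition of a coarse packet, every source has width at least $4w_*$. This proves statement 2.

*Accuracy.* By (4), the only sources for $[t-1,t)$ are coarse. Thus (12) and (14), with $s=t-1$, show that each coefficient omitted in step 3 is at most $2R^2\eta\le\delta_0$. Consequently $|c^t_\lambda-c_\lambda(g_t)|\le2\delta_{k(t)}$ for every $\lambda$.

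Lemma A.5 gives $\|f_{t-1}\|_{w_*}\le R^2e^M$, and hence $\|g_t\|_{w_*}\le2e^{3D}R^2e^M$. Applying that lemma again,
$$\|f_t-g_t\|\le8(J+1)\delta_{k(t)}+2e^{3D}R^3e^{-M}\le R\delta_{k(t)}.$$
Together with (13), this proves statement 3 and completes the induction. Since $p_t\ge\alpha$, statements 1 and 3 give the tracking guarantee. The errors in the reported normalizers add only $O(T\eta)$.

*State.* For a given block and width $w'$, the centres of the sources are covered by $O(D^2\Lambda)$ arcs of radius $18DPw'$. For coarse widths two arcs suffice, and for the others this is Lemma A.2. The centres at width $w$ are spaced at least $w/M$ apart. Summing over blocks and pairs of widths, (15) bounds the number of stored packets by
$$O\big(mJ^2\cdot D^2\Lambda\cdot(D+m)PM\big).$$
Here $m=O(\Lambda)$, $\gamma=O(D+\Lambda^2)$ and $J=O(M^2\Lambda)$. The bound is polynomial in $D+\Lambda$, and it is $O(\Lambda^{22})$ for fixed $D$. Each stored entry takes $O(\log(R/\eta))$ bits.

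*Time.* There are $O(JDPM)$ coarse packets, and each packet has $O(JPM)$ children. Both sets can be listed directly.

To compute the coefficients in round $t$, replace $e^{-\ell_t}$ by its Taylor polynomial in $\ell_t$ of order $O(M)$. This has error at most $e^{-M}$ and has $O(MD)$ Fourier terms. Replace $\mu_t$ as in Lemma A.7. Frequencies above $n_*$ are controlled by (11).

By (9), the normalizer and each unnormalized coefficient are now combinations of polynomially many explicit terms and series of the form
$$\sum_{n\in\mathbb Z}e^{-q(n-n_0)^2+in\vartheta},\qquad q\ge R^{-2},\quad n_0,\vartheta\in\mathbb R.$$
Such a series is evaluated within $e^{-M}$ from $O(M)$ terms: directly if $q\ge1$, and after Poisson summation if $q<1$. These errors of order $e^{-M}$ are amplified by at most $e^{6D}R^{10}$ in total. Since $e^{-M}\le(\eta e^{-4D}R^{-5})^{16}$, the required accuracy is reached. □

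**Proof of Corollary 2.** (a) The Fourier coefficients of $\ell_t$ are at most $Be^{-\varrho|n|}$. So its trigonometric interpolant of some degree $D=O(B+\varrho^{-1}\log(BT/(\varrho\varepsilon)))$ has error at most $\varepsilon/(20T)$ and satisfies Assumption 1. Using the interpolants changes the unnormalized filter by a factor in $[e^{-\varepsilon/20},e^{\varepsilon/20}]$. Apply Theorem 2 with accuracy $\varepsilon/2$.

For the walk with drift, use the losses $\ell_t+U+\log(\nu_t*e^{-U})$ in (2). Multiplying out the path weights shows that the desired unnormalized filter is $e^{-U}/\int e^{-U}$ times the unnormalized solution. On a strip depending only on $U$, the function $e^{-U}$ is bounded and its real part is bounded away from zero. The same is then true of $\nu_t*e^{-U}$, so the new losses are uniformly analytic.

(b) Let $\mathbb Q$ be the model with added restarts, and let $E$ be the event that none of them occurs. The original model is $\mathbb Q(\cdot\mid E)$, and $\mathbb Q(E^c)\le\varepsilon^2/2$.

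By Doob's inequality, the conditional probability of $E^c$ given the observations so far ever exceeds $\varepsilon$ with $\mathbb Q$-probability at most $\varepsilon/2$. Under the original model, this probability is at most $\varepsilon$. Otherwise, each $\mathbb Q$-filter is a mixture giving weight at least $1-\varepsilon$ to $p_t$, so it is within $2\varepsilon$ of $p_t$ in $L^1$. Theorem 2 adds $\varepsilon$.

(c) The marginal density at time $t$ is proportional to $p_te^{-\ell_t}b_t$, where $b_{T-1}=1$ and $b_t\propto\nu_t*(e^{-\ell_{t+1}}b_{t+1})$. This uses the symmetry of $\nu_t$. Thus $b_t$ is the filter of the reversed stream. Run Algorithm 1 in both directions with accuracy $\varepsilon/10$, and normalize each product using the same series as above. □

## E Proof for Section 5.4

**Proof of Theorem 3.** We reduce from the indexing problem. Alice holds $X\subseteq\{1,\dots,N\}$ and Bob holds $i$. Any one-way randomized protocol that decides whether $i\in X$ with probability $2/3$ sends $\Omega(N)$ bits (Kremer et al., 1999). Take $N$ large, and put $n=N^3$ and $x_j=2\pi j/N$.

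*The stream.* A round with $(a,y)=(0,0)$ is *idle*. Alice produces $N$ cycles of equal length. If $j\notin X$, cycle $j$ is entirely idle. If $j\in X$, the cycle is *active* and consists, in order, of

- $N^9$ idle rounds;
- $n$ rounds with $a=(1,0)$ and $y=0$;
- $N^8$ idle rounds;
- $n$ rounds with $a=(1,1)$ and $y=x_j$.

Bob appends $n$ rounds with $a=(0,1)$ and $y=x_i$, and pads with idle rounds to length $T$. Let $E=\prod_tZ_t=\mathbb E\exp(-\sum_t\ell_t(\theta_t))$ be the evidence.

*One cycle.* Define
$$\phi(u)=e^{-n(1-\cos u)},\qquad\Phi=\int\phi,\qquad K(u)=\Phi^{-2}\int\phi(\cdot)\,\phi(\cdot+u).$$
On $[-\pi,\pi]$ we have $e^{-nu^2/2}\le\phi(u)\le e^{-2nu^2/\pi^2}$. Hence $\Phi=\Theta(N^{-3/2})$ and $K\le1/\Phi$. Moreover, $K(u)=\Omega(N^{3/2})$ for $|u|\le n^{-1/2}$, and $K(u)\le CN^3e^{-N/2}$ for $\mathrm{dist}(u,0)\ge\pi/N$.

Condition on the whole path of $\theta^2$, and on the path of $\theta^1$ before an active cycle $j$. Suppose $\theta^2=z$ throughout this cycle. Except with probability $e^{-N}+2n\alpha_1=O(N^{-5})$, the coordinate $\theta^1$ is redrawn in the first idle stretch and is constant on each of the two observed blocks. Independently, it avoids a redraw between the blocks with probability $p=(1-\alpha_1)^{N^8+1}\in[1/4,1/2]$.

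Likelihoods are at most one, so the expected likelihood of the cycle is
$$\Phi^2\big(1-p+pK(z-x_j)\big)+O(N^{-5})=\sigma\big(1+\omega K(z-x_j)\big)\big(1+O(N^{-2})\big).\tag{16}$$
Here $\sigma=(1-p)\Phi^2$ and $\omega=p/(1-p)\in[1/3,1]$. The estimate is uniform in the conditioning, so it can be multiplied over cycles.

*No redraw of the second coordinate.* Put $\Xi(z)=\prod_{j\in X}(1+\omega K(z-x_j))$. At most one $x_j$ is at distance less than $\pi/N$ from $z$, so $\Xi\le CN^{3/2}$. If $i\notin X$, then $\Xi\le2$ within distance $\pi/N$ of $x_i$.

By (16), the paths on which $\theta^2$ is never redrawn contribute
$$(1+o(1))\,\Phi^{-1}\int\Xi(\cdot)\,\phi(\cdot-x_i)$$
to $E/(\sigma^{|X|}\Phi)$. This is $\Omega(N^{3/2})$ if $i\in X$, and at most $3$ if $i\notin X$.

*The remaining paths.* The coordinate $\theta^2$ is redrawn exactly $r\ge1$ times with probability at most $(\alpha_2T)^r=T^{-r}$. In that case, at most $r$ active cycles are interrupted, and each has likelihood at most $1\le CN^3\sigma$. The other active cycles form at most $r+1$ groups, each with a common value of $z$. By (16), a group contributes at most $CN^{3/2}$ beyond its factors of $\sigma$. Bob's rounds have likelihood at most $1\le CN^{3/2}\Phi$. The total contribution to $E/(\sigma^{|X|}\Phi)$ is therefore at most
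$$\sum_{r\ge1}T^{-r}(CN^{9/2})^{r+1}=O(1/N).$$

*Decoding.* We have shown that $\log E-|X|\log\sigma-\log\Phi$ is at most $\log4$ when $i\notin X$, and at least $\frac32\log N-C$ when $i\in X$. Alice sends $|X|$ and the algorithm's state. Bob finishes the stream and decides membership from the estimate of $\log E$. The state must therefore have $\Omega(N)-O(\log N)=\Omega(T^{1/10})$ bits. □
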